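# WELL-POSEDNESS OF MINIMIZATION OF ERROR FUNCTIONALS BY AN INTERCHANGE OF INFIMA

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Kainen, Kůrková, and Sanguineti on generalized Tychonov well-posedness of minimization of the distance from a target set. A minimizing sequence is encoded in one continuous function. An interchange of two infima shows that any minimum point of this function on the closed target set reduces the problem to approximation of a single element. No auxiliary sequence of target functions is needed.

**Key words.** error functionals, generalized Tychonov well-posedness, approximative compactness, minimizing sequences, variable-basis functions.

**AMS subject classifications.** 49K40, 41A65, 41A50

## 1. Introduction.

An *error functional* assigns to each element of a normed linear space its distance from a target set $C$. When it is minimized over an admissible set $M$, such as the set of functions computed by neural networks of a given size, one wants minimizing sequences to accumulate at optimal solutions. For one-point targets, this property of $M$ is the approximative compactness of Efimov and Stechkin [2]. The main theorem of Kainen, Kůrková, and Sanguineti [4, Theorem 3.1] gives three conditions under which it extends to larger targets.

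The substance of the theorem lies in the two cases where $M$ is approximatively compact. For these, the proof in [4] works with pairs. Each term $g_i$ of a minimizing sequence is matched with a nearest point $f_i$ in the closure of $C$. A limit of a subsequence of $\{f_i\}$ is found, and the minimizing property is transferred from the moving points $f_i$ to this limit. Kainen [3] studied the passage from points to compact sets in metric spaces, as we recall also by means of pairs, with almost nearest points. Distance-minimizing sequences of pairs are likewise the tool used by Reem and Censor [6, Section 5], who survey and extend existence results for best approximation pairs.

In this paper, we prove the full theorem without pairs. The required point is obtained directly, by minimizing the function $\inf_i(\|x-g_i\|+1/i)$ over the closure of $C$. The terms $1/i$ let an infimum do the work of a limit, and an infimum commutes with minimization over $C$. The tools are classical, but we know of no earlier proof of the theorem along these lines.

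Section 2 fixes the terminology. Section 3 contains the proof and compares it with the argument by pairs. Section 4 applies the same computation to penalized targets and Heaviside perceptron networks.

## 2. Preliminaries.

Our terminology is that of [4]. Let $(X,\|.\|)$ be a real normed linear space, not necessarily complete. We write $B_r$ for the closed ball of radius $r$ about $0$, $cl(A)$ for the closure of $A$, and $\|x-A\|=\inf_{a\in A}\|x-a\|$. Sequences are indexed by the positive integers. The error functional of a nonempty set $C$ is
$$e_C(x)=\|x-C\|=\|x-cl(C)\|.$$

Given $\Phi:M\to\Re$, a sequence $\{g_i\}$ in $M$ is *$\Phi$-minimizing* when $\Phi(g_i)\to\inf_M\Phi$. The problem $(M,\Phi)$ is *Tychonov well-posed in the generalized sense* [1] when $\Phi$ has a minimum point in $M$ and every $\Phi$-minimizing sequence has a subsequence tending to such a point.

A set $A$ is *precompact* when $cl(A)$ is compact, and *boundedly compact* when all the sets $A\cap B_r$ are precompact. Thus precompact sets are bounded and boundedly compact. A set $M$ is *approximatively compact* when, for each $f\in X$, any sequence $\{g_i\}$ in $M$ with $\|f-g_i\|\to\|f-M\|$ has a subsequence converging in $M$.

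We use two textbook facts. First, an infimum of nonnegative 1-Lipschitz functions is 1-Lipschitz, so in particular $e_C$ is continuous. The second is the Weierstrass theorem: *a continuous $\varphi:X\to\Re$ with bounded sublevel sets attains its infimum over the closure of any nonempty boundedly compact set $C$.* Indeed, for $x_0\in C$ the closed set $\{x\in cl(C):\varphi(x)\le\varphi(x_0)\}$ lies in $cl(C\cap B_r)$ for large $r$, so it is compact.

## 3. Minimization of error functionals by an interchange of infima.

The following is [4, Theorem 3.1].

**Theorem 3.1.** *For nonempty subsets $M$ and $C$ of a normed linear space, the problem $(M,e_C)$ is Tychonov well-posed in the generalized sense in each of these cases:*

*(i) $C$ is precompact and $M$ is approximatively compact;*

*(ii) $C$ is boundedly compact and $M$ is bounded and approximatively compact;*

*(iii) $C$ is bounded and $M$ is closed and boundedly compact.*

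*Proof.* Minimizing sequences exist and $e_C$ is continuous, so it suffices to show that any $e_C$-minimizing sequence $\{g_i\}$ has a subsequence converging in $M$. The sequence is bounded: either $M$ is bounded, or $C$ lies in some $B_r$ and $\|g_i\|\le e_C(g_i)+r$. This settles (iii).

In cases (i) and (ii), $C$ is boundedly compact. The function
$$\varphi(x)=\inf_i\Big(\|x-g_i\|+\frac1i\Big)\tag{3.1}$$
is 1-Lipschitz and at least $\|x\|-\sup_i\|g_i\|$, so it attains its infimum over $cl(C)$ at some $f$. Interchanging the infima over $x\in cl(C)$ and over $i$ gives
$$\varphi(f)=\inf_i\Big(e_C(g_i)+\frac1i\Big)=\inf_{g\in M}e_C(g)\le\|f-M\|.\tag{3.2}$$
Hence the strictly positive numbers $\|f-g_i\|-\|f-M\|+1/i$ have infimum zero, and so a subsequence of them tends to zero. Along it $\|f-g_i\|\to\|f-M\|$, and approximative compactness of $M$ completes the proof. □

In (3.2), the second equality holds because $\{g_i\}$ is minimizing, and the inequality holds because $f\in cl(C)$. The observations in the first paragraph of the proof are already in [4]. The second paragraph replaces both of the remaining arguments there.

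Table 3.1 lists the steps used to reach a single target point in cases (i) and (ii). The middle column refers to the leanest form of the argument by pairs that we know, in which one only chooses $f_i\in C$ with $\|g_i-f_i\|\to\inf_M e_C$.

**Table 3.1.** *Steps used in cases (i) and (ii). Y = used, N = not used.*

| | Proof in [4] | Almost nearest pairs | Proof above |
|---|---|---|---|
| Existence of a minimum point in $cl(C)$ | for every $i$ | N | once |
| Choice of a second sequence $\{f_i\}$ | Y | Y | N |
| Passage to matching subsequences of $\{f_i\}$ and $\{g_i\}$ | Y | Y | N |
| Estimate transferring minimality from $f_i$ to their limit | Y | Y | N |

The last three steps are replaced by the single line (3.2), and compactness of the target enters only through the Weierstrass theorem. Against [4], this also shortens the proof considerably. Against the middle column, which is already brief, the saving is in the number of steps rather than in length.

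The terms $1/i$ prevent the infimum $\varphi(f)$ from being attained at a single index, and they cannot be omitted. Take $M=C=\{0,1\}\subset\Re$, $g_1=0$, and $g_i=1$ for $i\ge2$. Then $0$ minimizes $\inf_i|x-g_i|$ over $C$, although no subsequence of $\{g_i\}$ minimizes the distance to $0$. In contrast, $\varphi(0)=1$ and $\varphi(1)=0$, so (3.1) selects the right point.

The proof does not use linearity. It holds in any metric space, with $\|x\|$ read as the distance from a fixed base point.

## 4. Penalized targets and variable-basis functions.

Requirements on target functions are often expressed by a penalty instead of a constraint. For $\Psi:X\to[0,+\infty]$ not identically $+\infty$, let
$$e_\Psi(g)=\inf_{x\in X}\big(\|g-x\|+\Psi(x)\big).$$
Let $span_n\,H_d$ be the set of linear combinations of $n$ characteristic functions of closed half-spaces of $\Re^d$, restricted to $[0,1]^d$. These are the functions computed by networks with $n$ Heaviside perceptrons. Kainen, Kůrková, and Vogt [5] proved that this set is approximatively compact in $L_p([0,1]^d)$ for all positive integers $n,d$ and all $p\in[1,\infty)$. The next proposition carries (3.2) over to this setting.

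**Proposition 4.1.** *Suppose that $\{x:\Psi(x)\le c\}$ is compact for every real $c$. Then $(M,e_\Psi)$ is Tychonov well-posed in the generalized sense for every nonempty approximatively compact $M$. In particular, this holds for $M=span_n\,H_d$ in $X=L_p([0,1]^d)$, $p\in[1,\infty)$.*

*Proof.* The functional $e_\Psi$ is finite, nonnegative, and 1-Lipschitz. So it again suffices to show that an $e_\Psi$-minimizing sequence $\{g_i\}$ has a subsequence converging in $M$. Define $\varphi$ by (3.1). The function $\varphi+\Psi$ is lower semicontinuous and at least $\Psi$, so its sublevel sets are compact. It therefore has a minimum point $f\in X$, and $\Psi(f)<\infty$. Interchanging infima,
$$\varphi(f)+\Psi(f)=\inf_i\Big(e_\Psi(g_i)+\frac1i\Big)=\inf_{g\in M}e_\Psi(g)\le\|f-M\|+\Psi(f).$$
Thus $\varphi(f)\le\|f-M\|$, and the last two sentences of the proof of Theorem 3.1 apply. □

If $C$ is nonempty and precompact, and $\Psi$ equals $0$ on $cl(C)$ and $+\infty$ elsewhere, then $e_\Psi=e_C$. This recovers the assertion about $span_n\,H_d$ in [4, Proposition 4.1 (iii)].
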